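\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{pgfplots}
\pgfplotsset{compat=1.17}
\usepackage[font=small,labelfont=bf]{caption}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{The Limits of Price Discrimination\\ When Only Consumers' Ranks Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \citet{BBM} find the surplus pairs that a segmentation tailored to the demand curve can reach. I ask what a single disclosure rule can guarantee when it sees only each consumer's rank in willingness to pay, while the monopolist knows demand and prices optimally. I consider regular markets, a class that includes every demand curve obeying Marshall's second law. Over regular markets with efficient surplus at least $w$ and uniform-price profit at most $\bar\pi$, I determine in closed form all pairs of consumer and producer surplus that such a rule can guarantee. The frontier is attained by reporting the rank multiplied by independent noise. The largest guarantee $u$ for consumers solves $u+u\ln(w/u)=w-\bar\pi$. One fixed rule brings consumers within a fraction $1/e$ of efficient surplus of their known-market optimum in every regular market, and no rank-based rule achieves a smaller fraction. Without regularity, no rank-based rule guarantees consumers a positive share of surplus, even among markets where a tailored segmentation gives them almost all of it.
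\end{abstract}

\section{Introduction}

A platform can often tell which of two customers is willing to pay more without knowing how much either would pay. It has a score, such as income or past spending, and it knows how the score is distributed. The sellers it hosts know how the score translates into demand for their own goods. If the platform, or its regulator, adopts one policy on what sellers may learn about the score, what can that policy promise consumers?

When demand is known, the benchmark is the triangle of \citet{BBM}, henceforth BBM. Let $w^*$ be efficient surplus and $\pi^*$ the profit from the best uniform price. A suitable segmentation gives consumers all of $w^*-\pi^*$. It is built from segments in which the seller is exactly indifferent among several prices, so it depends on the whole demand curve.

\citet{Tekdir} observes that a policymaker must choose one policy for many markets whose demand curves she does not know. He computes the union of BBM's triangles over all markets with given possible values. The union bounds what any policy could do, but its points are reached by different segmentations of different markets. It leaves open what one policy can deliver in all markets at once.

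This paper answers that question for policies based on ranks. A \emph{rule} maps a consumer's rank to a random message, and the seller, who knows the market, sets an optimal price after each message. I first consider \emph{regular} markets. These include all demands that obey Marshall's second law, under which elasticity rises with price, and all demands with decreasing marginal revenue.

Suppose it is known only that the market is regular, with $w^*\ge w$ and $\pi^*\le\bar\pi$, where $0<\bar\pi<w$. Theorem~\ref{thm:main} shows that the pairs of consumer and producer surplus that some rule guarantees are exactly those weakly below a point of the curve
\begin{equation}\label{eq:curve}
u_\ell=\frac{(1-e^{-\ell})w-\bar\pi}{\ell},\qquad
\pi_\ell=w-\frac{(1-e^{-\ell})w}{\ell},\qquad 0<\ell\le\infty,
\end{equation}
where $(u_\infty,\pi_\infty)=(0,w)$. Of BBM's efficient edge, only perfect price discrimination survives. The most that consumers can be guaranteed is the number $u\in(0,w)$ with
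\begin{equation}\label{eq:ustar}
u+u\ln\frac wu=w-\bar\pi .
\end{equation}
The right-hand side is what they could be promised if demand were known, so not knowing it costs them exactly $u\ln(w/u)$.

The optimal rules multiply the rank by an independent random factor. The one with $\ell=1$ needs no knowledge of $w$ or $\bar\pi$. In every regular market it gives consumers at least
\[
w^*-\pi^*-\frac{w^*}{e},
\]
and no rule improves on the constant $1/e$ (Corollary~\ref{cor:regret}). For full privacy and for full disclosure the best constant is $1$. Under Marshall's second law or decreasing marginal revenue, the guarantee also holds when the seller has unknown convex costs and offers a menu of qualities (Proposition~\ref{prop:cost}).

Some restriction on the shape of demand is necessary. For every rule and every range $[0,\bar v]$, there is a market with values in that range in which BBM's segmentation gives consumers almost all of the surplus and the rule gives them almost none (Theorem~\ref{thm:zero}).

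The proof of Theorem~\ref{thm:main} has two parts. For attainment, I choose the noise so that a consumer is served whenever a random number, drawn without reference to the market, exceeds the inverse elasticity of demand at her rank. Consumer surplus then has an exact formula (Lemma~\ref{lem:formula}). The converse has to cover arbitrary segments, with gaps and atoms, in which first-order conditions do not determine the price. I construct one demand curve and hide the fraction of the population that it describes (Lemma~\ref{lem:shape}). An envelope of the seller's isoprofit curves then bounds what any segment can deliver on average over that fraction (Lemma~\ref{lem:segment}).

\subsection{Related Literature}

The question comes from \citet{Tekdir} and the benchmark from BBM. The equal-revenue markets on Tekdir's frontier, which appear earlier in \citet{RS} and \citet{CS}, are one of the two families of worst cases here.

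The closest result is that of \citet{ABMT}. Their designer knows the distribution of values but not the seller's cost. By applying BBM's segmentation to a randomly guessed cost, she keeps her regret below $1/e$ times the zero-cost consumer optimum, and this is tight with two values. \citet{DLTZ} treat a private cost with a known distribution. In both papers the segmentation is built from the demand curve. Here the demand curve is what is unknown, the converse applies to a continuum of values, and the whole set of guarantees is found. The two constants $1/e$ multiply different quantities, and I do not recover their bound.

\citet{CDHW} study segmentation when distributions are learned from samples or from purchase feedback; my designer has neither. \citet{BTXZ} minimize regret in binary-action persuasion, including the case where the sender knows only how the receiver orders the states. \citet{AFT} use quantile partitions to disclose product quality robustly.

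Several tools are borrowed. Writing the monopoly problem in quantiles follows \citet{BR}. Log-uniform randomization is the solution of the robust pricing problem of \citet{BS}. Lemma~\ref{lem:formula} adds up rents generated locally, as \citet{BHW} do for a known market. The constructions in Lemmas~\ref{lem:formula} and~\ref{lem:shape} recover a log-concave function from the distribution of its logarithmic slope, a one-dimensional case of the problem in \citet{CK}. Proposition~\ref{prop:cost} uses the decomposition of a product line into upgrades, as in \citet{JM}.

\section{Model}\label{sec:model}

There is a unit mass of consumers with unit demand and a monopolist who produces at no cost. Each consumer has a \emph{rank} $q$, uniform on $(0,1]$, and small ranks have high values. A \emph{market} is a nonincreasing, left-continuous, integrable function $P:(0,1]\to[0,\infty)$, not identically zero. The consumer of rank $q$ has value $P(q)$, so $P$ is inverse demand. Efficient surplus and uniform-price profit are
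\[
w^*(P)=\int_0^1P(q)\,dq,\qquad \pi^*(P)=\max_q\,qP(q).
\]
Integrability and monotonicity give $qP(q)\to0$ as $q\to0$.

A \emph{rule} is a Markov kernel from ranks to messages $s$ in a measurable space. It does not depend on $P$. I describe it by a $\sigma$-finite measure $\mu$ on messages and, for each message, the distribution function $H_s$ of a nonzero finite measure on ranks, called the \emph{segment} $s$. These satisfy
\begin{equation}\label{eq:bayes}
\int H_s(q)\,\mu(ds)=q\qquad\text{for all }q\in(0,1].
\end{equation}
One can always take $\mu$ to be the distribution of the message and $H_s$ the posterior. When I do so, $\E$ denotes integration against $\mu$.

The seller knows $P$ and the rule, observes $s$, and charges an optimal price. Consumers buy when the price is at most their value. If the segment allows a positive profit, its optimal prices are the numbers $P(q)$ for which the \emph{cutoff} $q$ maximizes $P(q)H_s(q)$. A maximizer exists for almost every $s$, since this product is upper semicontinuous and is at most $\int_{(0,q]}P\,dH_s$, which vanishes as $q\to0$. Consumer surplus in the segment is $\int_{(0,q]}(P(x)-P(q))\,dH_s(x)$. Segments that allow no profit contain no surplus. Integrating over messages gives consumer surplus $u(P)$ and producer surplus $\pi(P)$.

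Every rule satisfies $u(P)\ge0$, $\pi(P)\ge\pi^*(P)$ and $u(P)+\pi(P)\le w^*(P)$. BBM prove that, for a given market with bounded values, every such pair is produced by some segmentation and some optimal pricing. I use this only as a benchmark.

Let $\bar q=\sup\{q:P(q)>0\}$. If $P$ is locally absolutely continuous on $(0,\bar q)$, its inverse elasticity is
\[
\lambda(q)=-\frac{qP'(q)}{P(q)}.
\]
I call such a market \emph{regular} if $\max(1,\lambda)$ agrees almost everywhere on $(0,\bar q)$ with a nondecreasing function $\hat\lambda$. Each of two standard conditions implies regularity.
\begin{itemize}
\item \emph{Marshall's second law}: $\ln P$ is concave in $\ln q$ on $(0,\bar q)$, so $\lambda$ is nondecreasing. This covers linear, exponential and all other log-concave demands, lognormal values, Pareto values with finite mean, and truncated equal-revenue markets.
\item \emph{Decreasing marginal revenue}: $R(q)=qP(q)$ is concave on $(0,\bar q)$. Here $\lambda=1-R'/P$, and $-R'/P$ is nondecreasing where it is positive.
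\end{itemize}

Fix $0<\bar\pi<w$, and let $\mathcal M(w,\bar\pi)$ be the set of regular markets with $w^*\ge w$ and $\pi^*\le\bar\pi$. These are the regular markets whose BBM triangle contains the triangle with parameters $w$ and $\bar\pi$. No common ceiling on values is imposed. A rule \emph{guarantees} $(u,\pi)\in\R_+^2$ if
\[
u(P)\ge u\quad\text{and}\quad\pi(P)\ge\pi\qquad\text{for every }P\in\mathcal M(w,\bar\pi).
\]
Let $G(w,\bar\pi)$ be the set of pairs that some rule guarantees. For a designer who may tailor the segmentation to the market, the corresponding BBM benchmark is the set of nonnegative pairs with $u\le w-\bar\pi$ and $u+\pi\le w$.

Tie-breaking will not matter. Every lower bound below holds for all optimal pricing, and every upper bound holds even when the seller charges the lowest optimal price.

\section{Main Results}

\subsection{Noisy Ranks}

Fix $\ell\in(0,\infty)$. For $1\le y<e^\ell$ define
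\[
a(y)=\frac1\ell\int_y^{e^\ell}\frac{x-1}{x^2}\,dx,\qquad
z(y)=\int_1^y\frac{dx}{\ell x^2a(x)}.
\]
The function $a$ is positive and vanishes linearly at $e^\ell$, so $z$ is an increasing bijection from $[1,e^\ell)$ onto $[0,\infty)$. The \emph{noisy-rank rule with parameter $\ell$} draws $Y$ independently of the rank, with $\ln Y$ uniform on $[0,\ell)$, and sends
\[
s=\ln q+z(Y).
\]
In other words, it reports the rank multiplied by $e^{z(Y)}$. The report makes the consumer look less eager than she is, by a random amount whose distribution the seller knows.

\begin{lemma}\label{lem:formula}
Under the noisy-rank rule with parameter $\ell$, every regular market has
\[
u(P)=\frac1\ell\int_0^{\bar q}\Big(\min\{\lambda(q),1\}-e^{-\ell}\lambda(q)\Big)^+P(q)\,dq .
\]
\end{lemma}

\begin{proof}
Write $t=\ln q$, $\bar t=\ln\bar q$ and $L=z^{-1}$. The definitions give
\begin{equation}\label{eq:L}
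L'=\ell L^2a(L),\qquad \frac{d}{dr}\,a(L(r))=-\big(L(r)-1\big)\,a(L(r)).
\end{equation}

\emph{The segments.} The noise $z(Y)$ has density $L'/(\ell L)=L\,a(L)$. Hence $(t,s)$ has density $e^tL(s-t)\,a(L(s-t))$ on $\{t<\min(s,0)\}$. By~\eqref{eq:L}, this is the derivative in $t$ of $e^ta(L(s-t))$, which vanishes as $t\to-\infty$. With $\mu$ equal to Lebesgue measure, the segments are therefore
\begin{equation}\label{eq:H}
H_s(e^t)=e^ta(L(s-t))\qquad\text{for }t\le\min(s,0),
\end{equation}
and $H_s$ is constant beyond $e^s$. The derivative of $\ln H_s(e^t)$ in $t$ is $L(s-t)$.

\emph{The seller's choice.} It is enough to consider $t\le\min(s,\bar t)$, because a larger cutoff gives either the same price or a lower profit. For $t<\min(s,\bar t)$, log profit has derivative $L(s-t)-\lambda(e^t)$ almost everywhere. Since $L(s-t)>1$, this has the sign of $L(s-t)-\hat\lambda(e^t)$, which is strictly decreasing in $t$. Profit also vanishes as $t\to-\infty$. So profit has a unique maximizer $t_s$ in this range. Up to one point, $\{t<t_s\}$ is the set of $t<\min(s,\bar t)$ with $L(s-t)>\hat\lambda(e^t)$.

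\emph{Adding up.} By Tonelli's theorem, consumer surplus in segment $s$ is
\[
\int_{-\infty}^{t_s}H_s(e^t)\,\lambda(e^t)P(e^t)\,dt .
\]
The substitution $x=L(r)$ shows that, for $y\ge1$,
\[
\int_{\{r>0:\,L(r)>y\}}a(L(r))\,dr=\frac1\ell\Big(\frac1y-e^{-\ell}\Big)^+ .
\]
Integrate over $s$, use~\eqref{eq:H}, and exchange the order of integration. The result is
\[
u(P)=\frac1\ell\int_0^{\bar q}\Big(\frac1{\hat\lambda}-e^{-\ell}\Big)^+\lambda P\,dq .
\]
Finally, $\lambda/\hat\lambda=\min(\lambda,1)$ almost everywhere.
\end{proof}

A consumer's own draw is $Y=L(s-t)$. So the proof shows that she is served when $Y$ exceeds $\lambda$ at her rank. The rule never learns $\lambda$; the seller makes the comparison when setting the price. The formula is useful because each of its two terms integrates to a familiar quantity.

\begin{proposition}\label{prop:bounds}
Under the noisy-rank rule with parameter $\ell$, every regular market has
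\begin{equation}\label{eq:bounds}
u(P)\ge\frac{(1-e^{-\ell})\,w^*(P)-\pi^*(P)}{\ell},\qquad
\pi(P)\ge\Big(1-\frac{1-e^{-\ell}}{\ell}\Big)w^*(P).
\end{equation}
\end{proposition}

\begin{proof}
Revenue $qP(q)$ starts at zero and has derivative $(1-\lambda)P$. By regularity it is first nondecreasing and then nonincreasing, so $\int_0^{\bar q}(1-\lambda)^+P\,dq=\pi^*$. Hence
\[
\int_0^{\bar q}\min(\lambda,1)P\,dq=w^*-\pi^*,\qquad
\int_0^{\bar q}\lambda P\,dq=w^*-\bar qP(\bar q)\le w^* .
\]
Dropping the positive part in Lemma~\ref{lem:formula} gives the first bound.

After a message $s\le0$ the seller can charge $P(e^s)$ and sell to the whole segment. By~\eqref{eq:H}, doing so earns $\int_{-\infty}^0P(e^s)e^sa(1)\,ds=a(1)w^*$ in total. Since $a(1)=1-(1-e^{-\ell})/\ell$, the second bound follows.
\end{proof}

\subsection{A Demand Curve of Unknown Size}

To show that no rule does better, I use markets that share one shape and differ in how much of the population they involve. Write revenue as a function $f$ of log rank. Shifting $f$ to the left describes a good wanted by fewer people at proportionally higher values.

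The shape I need has three parts: an atom at the highest value, an equal-revenue stretch, and a tail along which demand becomes less and less elastic. In the next lemma $\theta$ is its inverse elasticity, and $N(\tau)$ is the consumer surplus from a uniform price with log cutoff $\tau$.

\begin{lemma}\label{lem:shape}
Let $\ell\in(0,\infty)$ and $\kappa=\bar\pi/(e^\ell-1-\ell)$, and let $\alpha\ge0$ satisfy $\alpha+\kappa e^\ell>w$. There are a number $b>0$ and a nondecreasing, left-continuous function $\theta:\R\to[0,\infty)$ with the following properties. It equals $0$ on $(-\infty,0]$, is at least $1$ on $(0,\infty)$, and tends to infinity. Moreover, the functions
\[
f(\tau)=\bar\pi\exp\int_0^\tau\big(1-\theta(x)\big)\,dx,\qquad N(\tau)=\int_{-\infty}^\tau\theta(x)f(x)\,dx
\]
satisfy $\int_{-\infty}^bf>w$ and
\begin{equation}\label{eq:N}
N(\tau)\le\alpha+\kappa\,\theta(\tau)\qquad\text{for all }\tau>0.
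\end{equation}
\end{lemma}

\begin{proof}
Let $T=(\alpha+\kappa)/\bar\pi$ and $\psi(y)=\int_y^{e^\ell}(1-1/x)\,dx$. Set $\theta_0=0$ on $(-\infty,0]$ and $\theta_0=1$ on $(0,T]$. On $[T,\infty)$ let $\theta_0$ solve
\[
\theta_0'=\theta_0\,\psi(\theta_0),\qquad\theta_0(T)=1 .
\]
The right-hand side is smooth, positive on $[1,e^\ell)$ and zero at $e^\ell$, so $\theta_0$ increases to $e^\ell$. Define $f_0$ and $N_0$ from $\theta_0$ as in the statement.

On $(0,T]$ we have $f_0=\bar\pi$ and $N_0(\tau)=\bar\pi\tau\le\alpha+\kappa$. On $[T,\infty)$ we have $f_0=\kappa\psi(\theta_0)$, because both sides equal $\bar\pi$ at $T$ and have logarithmic derivative $1-\theta_0$. There $\theta_0f_0=\kappa\theta_0'$, and so $N_0=\alpha+\kappa\theta_0$. Thus $\theta_0$ satisfies~\eqref{eq:N}. Integrating $f_0$ over its three parts gives
\[
\int_\R f_0=\bar\pi+(\alpha+\kappa)+\kappa\ell=\alpha+\kappa e^\ell>w .
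\]

Choose $b>T$ with $\int_{-\infty}^bf_0>w$. Let $\theta=\theta_0$ on $(-\infty,b]$ and $\theta(\tau)=e^\ell+\tau-b$ for $\tau>b$. Then $f\le f_0$, with equality up to $b$. It remains to check~\eqref{eq:N} for $\tau>b$. Since $\theta f=f-f'$,
\[
N(\tau)=\int_{-\infty}^\tau f(x)\,dx-f(\tau)\le\alpha+\kappa e^\ell\le\alpha+\kappa\theta(\tau).\qedhere
\]
\end{proof}

The next lemma is the main step of the converse. It concerns a single segment, described by the ratio $g(t)=e^{-t}H(e^t)$. When the shape is shifted by $\sigma$, the log cutoff $t$ earns $f(t-\sigma)g(t)$ in this segment. The quantity $U(\sigma)$ below is the resulting consumer surplus, and $\max g$ is proportional to the segment's profit in an equal-revenue market. The lemma bounds both by an expression that is linear in the segment, and so has the same average under every rule.

\begin{lemma}\label{lem:segment}
Take $\alpha,\kappa,\theta,f,N$ from Lemma~\ref{lem:shape}. Let $g:\R\to[0,\infty)$ be such that $e^tg(t)$ is nondecreasing, right-continuous, zero for all sufficiently negative $t$, and a positive constant for $t\ge0$. For $\sigma\in\R$ let $m(\sigma)$ be the largest maximizer of $\Phi_\sigma(t)=f(t-\sigma)g(t)$, and let
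\[
U(\sigma)=\int_{-\infty}^{m(\sigma)}g(t)\,\theta(t-\sigma)f(t-\sigma)\,dt .
\]
Then
\begin{equation}\label{eq:key}
\int_\R U(\sigma)\,d\sigma+\alpha\max_tg(t)\le(\alpha+\kappa)\int_\R g(t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The functions $g$ and $\Phi_\sigma$ are bounded, upper semicontinuous and vanish at $\pm\infty$. So $m(\sigma)$ exists and $\Pi(\sigma)=\max\Phi_\sigma$ is positive. Let $t_0=\inf\{t:g(t)>0\}$. Since $\ln f$ is concave,
\begin{equation}\label{eq:mlr}
\frac{f(t-\sigma')}{f(t-\sigma)}\ \text{ is nondecreasing in $t$ whenever }\sigma'>\sigma .
\end{equation}

\emph{Step 1: each rank has a threshold market.} By~\eqref{eq:mlr}, $m$ is nondecreasing. On $(-\infty,\sigma]$ we have $\Phi_\sigma(t)=\bar\pi e^{-\sigma}e^tg(t)$, which is nondecreasing, so $m(\sigma)\ge\sigma$. For $t>t_0$ define
\[
\sigma(t)=\inf\{\sigma:m(\sigma)>t\},\qquad\tau(t)=t-\sigma(t)\ge0 .
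\]
To see that $\sigma(t)$ is finite, fix $r\in(t_0,t)$, so that $g(r)>0$. For $\sigma\le t\le x$ we have $\Phi_\sigma(x)\le f(t-\sigma)\max g$. Because $\theta$ tends to infinity, $f(t-\sigma)/f(r-\sigma)\to0$ as $\sigma\to-\infty$. So for very negative $\sigma$ the point $r$ beats every $x\ge t$, and $m(\sigma)<t$.

The function $\sigma(\cdot)$ is nondecreasing. We have $m(\sigma)>t$ for $\sigma>\sigma(t)$, and $m(\sigma)\le t$ for $\sigma<\sigma(t)$. Tonelli's theorem therefore gives
\begin{equation}\label{eq:tonelli}
\int_\R U(\sigma)\,d\sigma=\int_{t_0}^\infty g(t)\,N(\tau(t))\,dt .
\end{equation}

\emph{Step 2: the envelope of isoprofit curves.} For $t>t_0$ let
\[
\bar g(t)=\inf_\sigma\frac{\Pi(\sigma)}{f(t-\sigma)}\ \ge\ g(t).
\]
I claim that the infimum is attained at $\sigma_0=\sigma(t)$. Let $t_-\le t\le t_+$ be the left and right limits of $m$ at $\sigma_0$. Both maximize $\Phi_{\sigma_0}$, since $\Phi$ is continuous in $\sigma$ and jointly upper semicontinuous. For $\sigma>\sigma_0$, \eqref{eq:mlr} gives
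\[
\Pi(\sigma)\ge\Phi_\sigma(t_+)=\Pi(\sigma_0)\frac{f(t_+-\sigma)}{f(t_+-\sigma_0)}\ge\Pi(\sigma_0)\frac{f(t-\sigma)}{f(t-\sigma_0)} .
\]
For $\sigma<\sigma_0$ the same holds with $t_-$ in place of $t_+$. This proves the claim. The envelope has three further properties.
\begin{enumerate}
\item[(i)] If $\tau(t)=0$, then $\bar g(t)=g(t)$. Indeed, $t_-\le t=\sigma_0$ and $\Phi_{\sigma_0}$ is nondecreasing up to $\sigma_0$, so $t$ also maximizes $\Phi_{\sigma_0}$.
\item[(ii)] $\bar g(t)\to0$ as $t\to\infty$. Indeed, for $t>0$ the function $\Phi_t$ peaks at $t$, so $\bar g(t)\le\Pi(t)/f(0)=g(t)$.
\item[(iii)] $\bar g$ is locally Lipschitz on $(t_0,\infty)$, and $\bar g'(t)\ge\big(\theta(\tau(t))-1\big)\bar g(t)$ almost everywhere. Indeed, $\sigma(\cdot)$ is bounded on compact intervals, so on each of them $\ln\bar g$ is an infimum of uniformly Lipschitz functions. For $x\in(t_0,t)$ the claim gives $\bar g(x)\le\bar g(t)f(t-\sigma_0)/f(x-\sigma_0)$. Let $x\uparrow t$ and use the left-continuity of $\theta$.
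\end{enumerate}

\emph{Step 3: the envelope must come back down.} Let
\[
Z=\int_{\{t>t_0:\ \tau(t)=0\}}g(t)\,dt .
\]
Where $\tau=0$, (i) and (iii) give $\bar g'\ge-g$. Where $\tau>0$ we have $\theta(\tau)\ge1$, so $\bar g'\ge(\theta(\tau)-1)g\ge0$. Integrating from $r>t_0$ to infinity and using (ii),
\[
g(r)+\int_{\{t>r:\ \tau(t)>0\}}\big(\theta(\tau(t))-1\big)g(t)\,dt\le Z .
\]
Both terms on the left are nonnegative, $r>t_0$ is arbitrary, and $g$ is right-continuous. Hence
\begin{equation}\label{eq:Z}
\max g\le Z\qquad\text{and}\qquad\int_{\{\tau>0\}}\big(\theta(\tau)-1\big)g\le Z .
\end{equation}
Now combine~\eqref{eq:tonelli}, $N(0)=0$, \eqref{eq:N} and~\eqref{eq:Z}:
\begin{align*}
\int_\R U&\le(\alpha+\kappa)\int_{\{\tau>0\}}g+\kappa\int_{\{\tau>0\}}\big(\theta(\tau)-1\big)g\\
&\le(\alpha+\kappa)\Big(\int_\R g-Z\Big)+\kappa Z
\ \le\ (\alpha+\kappa)\int_\R g-\alpha\max g .\qedhere
\end{align*}
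\end{proof}

\subsection{The Set of Guarantees}

The function $(1+\ell)e^{-\ell}$ decreases from $1$ to $0$ on $(0,\infty)$. Let $\ell^*$ be the unique positive solution of
\[
(1+\ell)e^{-\ell}=1-\frac{\bar\pi}{w}.
\]

\begin{theorem}\label{thm:main}
Let $0<\bar\pi<w$, and let $(u_\ell,\pi_\ell)$ be given by~\eqref{eq:curve}. The pairs that one rank-based rule can guarantee in all regular markets with $w^*\ge w$ and $\pi^*\le\bar\pi$ are
\[
G(w,\bar\pi)=\bigcup_{\ell^*\le\ell\le\infty}[0,u_\ell]\times[0,\pi_\ell].
\]
For finite $\ell\ge\ell^*$, the noisy-rank rule with parameter $\ell$ guarantees $(u_\ell,\pi_\ell)$. The largest guarantee for consumers is $we^{-\ell^*}$, the solution of~\eqref{eq:ustar}. The set is the same if the guarantee is required only in those markets of $\mathcal M(w,\bar\pi)$ that are bounded and obey Marshall's second law.
\end{theorem}

\begin{proof}
\emph{Attainment.} For finite $\ell$, both bounds in~\eqref{eq:bounds} are nondecreasing in $w^*$ and nonincreasing in $\pi^*$. So the noisy-rank rule guarantees $(u_\ell,\pi_\ell)$. Revealing the rank guarantees $(0,w)$. Substituting the equation for $\ell^*$ into~\eqref{eq:curve} gives $u_{\ell^*}=we^{-\ell^*}$, and this number solves~\eqref{eq:ustar}.

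\emph{Two families of markets.} Suppose a rule delivers at least $(u,\pi)\in\R_+^2$ in every bounded market of $\mathcal M(w,\bar\pi)$ that obeys Marshall's second law. Fix a finite $\ell\ge\ell^*$, let $\kappa=\bar\pi/(e^\ell-1-\ell)$, and set
\[
\alpha_\ell=w-\kappa e^\ell=w-\frac{\bar\pi}{1-(1+\ell)e^{-\ell}} .
\]
Then $\alpha_\ell\ge0$ and $\alpha_{\ell^*}=0$. Take any $\alpha>\alpha_\ell$, and take $f$ and $b$ from Lemma~\ref{lem:shape}. For $n>\max(b,w/\bar\pi)$ consider the markets
\[
P_\sigma(q)=\frac{f(\ln q-\sigma)}{q}\quad(-n\le\sigma\le-b),\qquad
P^n(q)=\frac{w}{n+1}\min\Big(e^n,\frac1q\Big).
\]
The market $P_\sigma$ has inverse elasticity $\theta(\ln q-\sigma)$, uniform-price profit $\bar\pi$, and efficient surplus $\int_{-\infty}^{-\sigma}f>w$. The equal-revenue market $P^n$ has uniform-price profit $w/(n+1)<\bar\pi$ and efficient surplus $w$. All of these markets are bounded and obey Marshall's second law, so the guarantee applies to them. In particular $u+\pi\le w$.

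\emph{Averaging.} For each message define
\[
g_s(t)=e^{-t}H_s\big(\min(e^t,1)\big)\,\one\{t\ge-n\}.
\]
This function satisfies the assumptions of Lemma~\ref{lem:segment}, and~\eqref{eq:bayes} gives $\E\int g_s=n+1$. Write $m_s$ and $U_s$ for the objects of that lemma.\footnote{They are jointly measurable in $(s,\sigma)$. We have $m_s(\sigma)\ge t$ exactly when the supremum of $\Phi_\sigma$ over $[t,\infty)$ equals its supremum over $\R$, and by right-continuity both can be taken over rationals.}

Each of our markets is constant on $(0,e^{-n}]$, so only log cutoffs $t\in[-n,0]$ matter. In $P_\sigma$ such a cutoff earns $f(t-\sigma)g_s(t)$. This expression is zero for $t<-n$ and strictly decreasing for $t\ge0$. So the lowest optimal price is $P_\sigma(e^{m_s(\sigma)})$, and at that price consumer surplus in the segment is $U_s(\sigma)$. In $P^n$ the segment yields the profit $\frac{w}{n+1}\max g_s$. Therefore
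\[
u\le\E\,U_s(\sigma)\quad(-n\le\sigma\le-b),\qquad\pi\le\frac{w}{n+1}\,\E\max g_s .
\]
Taking expectations in~\eqref{eq:key} and using $U_s\ge0$ gives
\[
(n-b)\,u+\alpha\,(n+1)\frac\pi w\le(\alpha+\kappa)(n+1).
\]
Divide by $n$, let $n\to\infty$, and then let $\alpha\downarrow\alpha_\ell$. We obtain
\begin{equation}\label{eq:support}
u+\alpha_\ell\frac\pi w\le\alpha_\ell+\kappa .
\end{equation}

\emph{The bound touches the curve.} Since $w-\alpha_\ell=\kappa e^\ell$ and $\bar\pi=\kappa(e^\ell-1-\ell)$,
\[
u_\ell+\alpha_\ell\frac{\pi_\ell}{w}
=\alpha_\ell+\frac{(1-e^{-\ell})(w-\alpha_\ell)-\bar\pi}{\ell}
=\alpha_\ell+\kappa .
\]
So~\eqref{eq:support} says that $u-u_\ell\le\alpha_\ell(\pi_\ell-\pi)/w$ for every finite $\ell\ge\ell^*$. At $\ell^*$ this reads $u\le u_{\ell^*}$, which settles the case $\pi\le\pi_{\ell^*}$ and identifies the largest guarantee for consumers. The function $\pi_\ell=w\big(1-\int_0^1e^{-\ell x}dx\big)$ is continuous and increases to $w$. If $\pi_{\ell^*}<\pi<w$, then $\pi=\pi_\ell$ for some $\ell>\ell^*$, and hence $u\le u_\ell$. If $\pi\ge w$, then $(u,\pi)=(0,w)$.
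\end{proof}

Along the frontier $u_\ell+\pi_\ell=w-\bar\pi/\ell$. So the two guarantees add up to $w$ only when consumers are promised nothing. Figure~\ref{fig:set} draws the set. The converse would hold even if the designer were told that the market belongs to one of the two families in the proof. For the bound on consumer surplus alone, the only thing hidden from her is the shift $\sigma$.

\begin{figure}[htb]
\centering
\begin{tikzpicture}
\begin{axis}[width=9cm,height=7.2cm,xmin=0,xmax=0.9,ymin=0,ymax=1.05,
 xlabel={Consumer surplus $u$},ylabel={Producer surplus $\pi$},
 tick label style={font=\small},axis on top]
\addplot[fill=gray!25,draw=none,domain=0.005:1.0403,samples=100,variable=\t]
 ({\t*(0.75-exp(-1/\t))},{1-\t*(1-exp(-1/\t))})
 -- (axis cs:0.3824,0) -- (axis cs:0,0) -- (axis cs:0,1) -- cycle;
\addplot[black,very thick,domain=0.005:1.0403,samples=100,variable=\t]
 ({\t*(0.75-exp(-1/\t))},{1-\t*(1-exp(-1/\t))});
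\addplot[blue,dashed,thick] coordinates {(0,1) (0.75,0.25) (0.75,0)};
\addplot[only marks,mark=*,mark size=1.6pt] coordinates {(0.3824,0.3575)};
\node[anchor=west,font=\footnotesize] at (axis cs:0.39,0.3575) {$\ell=\ell^*$};
\node[font=\small] at (axis cs:0.18,0.3) {$G(w,\bar\pi)$};
\end{axis}
\end{tikzpicture}
\caption{Guarantees over regular markets for $w=1$ and $\bar\pi=\frac14$. Grey: one rank-based rule for all markets. Dashed: the BBM benchmark, with a segmentation tailored to each market. The best guarantee for consumers is about $0.38$ in the first case and $0.75$ in the second.}
\label{fig:set}
\end{figure}

Consumers can still be promised a great deal. When uniform pricing captures at most $50\%$, $25\%$, $10\%$ or $1\%$ of efficient surplus, one rule guarantees them about $19\%$, $38\%$, $59\%$ or $86\%$ of it.

A designer who knows neither $w$ nor $\bar\pi$ can judge a rule by its \emph{regret} in a market,
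\[
\frac{w^*(P)-\pi^*(P)-u(P)}{w^*(P)},
\]
the shortfall from BBM's consumer optimum as a share of efficient surplus.

\begin{corollary}\label{cor:regret}
The smallest worst-case regret of a rank-based rule over all regular markets is $1/e$, and the noisy-rank rule with $\ell=1$ attains it. For any $\bar v>0$, the same holds over the markets with values in $[0,\bar v]$ that obey Marshall's second law.
\end{corollary}

\begin{proof}
With $\ell=1$, Proposition~\ref{prop:bounds} gives $u\ge w^*-\pi^*-w^*/e$. Conversely, suppose a rule has regret at most $r<1/e$ on the smaller class. Multiplying $P$ by a positive constant leaves regret unchanged, so the bound holds in all bounded markets that obey Marshall's second law. Take $w=1$ and $\bar\pi=1-2/e$, for which $\ell^*=1$. In each such market that lies in $\mathcal M(w,\bar\pi)$, the rule gives consumers at least $(1-r)w^*-\pi^*\ge2/e-r>1/e$. This contradicts Theorem~\ref{thm:main}.
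\end{proof}

\begin{example}
Let $P(q)=\min\{1,(x/q)^{1+\delta}\}$ with $0<x<1$ and $\delta\ge0$. At $\delta=0$ this is the frontier market of \citet{Tekdir}, in which consumers get $x\ln(1/x)$ without segmentation if the seller picks the lowest optimal price. For every $\delta>0$ the only optimal uniform price is $1$, and consumers get nothing. Letting $\delta\to0$ and then $x\to0$ shows that full privacy has worst-case regret $1$, as does full disclosure. By Lemma~\ref{lem:formula}, the rule with $\ell=1$ gives consumers a surplus that tends to $(1-1/e)\,x\ln(1/x)$ as $\delta\to0$.

The rule does not beat privacy in every market. With linear demand $P(q)=1-q$, Lemma~\ref{lem:formula} gives consumers $(e-1)/(4(e+1))\approx0.116$, against $0.125$ under uniform pricing.
\end{example}

\subsection{Unknown Costs and Product Lines}

Subtracting a cost from every value leaves ranks unchanged, so the rule needs no information about the technology either. Suppose the seller can produce qualities $k=0,1,\dots,K$. Quality $k$ is worth $kP(q)$ to rank $q$ and costs $c_1+\dots+c_k$, where $0\le c_1\le\dots\le c_K$. In each segment the seller posts an optimal list of nonnegative prices. Quality zero is free, and indifferent consumers choose as the seller prefers. Let $w^*$ be efficient surplus in this economy and $\pi^*$ the profit from the best price list without segmentation.

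\begin{proposition}\label{prop:cost}
If $P$ obeys Marshall's second law or has decreasing marginal revenue, the noisy-rank rule with parameter $\ell$ satisfies~\eqref{eq:bounds} for every $K$ and all such costs.
\end{proposition}

\begin{proof}
Let $P_k=(P-c_k)^+$. Where it is positive, $P_k$ has inverse elasticity $\lambda P/(P-c_k)$ and revenue $qP-c_kq$. So it inherits either assumption from $P$, and it is regular unless it is identically zero. Indices with $P_k\equiv0$ add nothing to efficient surplus or to attainable profit and can be ignored.

Given a price list, let $p_1\le\dots\le p_K$ be the increments of its greatest convex minorant. Consumers choose only qualities at which the list equals this minorant. The list therefore sells the $k$th upgrade at price $p_k$ to everyone with value above $p_k$, and to no one with value below it. Its profit in a segment is at most the sum over $k$ of that segment's optimal profits in the markets $P_k$. This sum is attainable, because monopoly prices can be chosen nondecreasing in cost. Hence every optimal list makes each $p_k-c_k$ an optimal price for $P_k$. Both surpluses, and also $w^*$ and $\pi^*$, are thus sums of their counterparts in the markets $P_k$. Adding~\eqref{eq:bounds} over $k$ completes the proof.
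\end{proof}

\section{Markets without Regularity}

If only the range of values is known, no share of surplus can be promised to consumers.

\begin{theorem}\label{thm:zero}
For every rank-based rule, every $\bar v>0$ and every $\varepsilon>0$, there is a market with finitely many values, all in $[0,\bar v]$, such that
\[
\pi^*(P)\le\varepsilon\,w^*(P)\qquad\text{and}\qquad u(P)\le\varepsilon\,w^*(P).
\]
\end{theorem}

The market spreads its surplus over many widely separated values, and places above them a few still higher values that carry little surplus. If a message singles out one of the lower values, the seller extracts it. Otherwise the higher values are the more profitable targets, and the other consumers are excluded.

I use the subsequence splitting lemma \citep[Section~5.2]{AK}. It states that every bounded sequence in $L^1$ of a probability space has a subsequence $(g_j)$ for which there are pairwise disjoint events $A_j$ making $(g_j\one_{A_j^c})$ uniformly integrable.

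\begin{proof}
Fix $\delta\in(0,1)$. Let $q_j=1/j!$ and $g_j(s)=H_s(q_j)/q_j$, so that $\E g_j=1$. Restrict $j$ to a subsequence given by the splitting lemma, keeping the original labels, and put $h_j=g_j\one_{A_j^c}$. For a finite set $J$ of indices, let $\bar h_J$ be the average of $h_j$ over $J$.

\emph{Step 1: all long averages are close.} Choose $M$ with $\E(h_j-M)^+\le\delta$ for all $j$. Along a further subsequence, $\min(h_j,M)$ converges weakly in $L^2$ to some $h$ with values in $[0,M]$. The differences $d_j=\min(h_j,M)-h$ tend weakly to zero, so after thinning once more $|\E d_id_j|\le\delta^2/2$ for $i\ne j$. Fix an integer $k\ge2M^2/\delta^2$. Any average of at least $k$ distinct $d_j$ then has $L^2$ norm at most $\delta$. Hence
\begin{equation}\label{eq:close}
\E\,|\bar h_J-\bar h_I|\le4\delta\qquad\text{whenever }|I|,|J|\ge k .
\end{equation}

\emph{Step 2: the market.} If $|J|=n$, then $\frac1n\E\max_{j\in J}h_j\le M'/n+\sup_j\E(h_j-M')^+$ for every $M'>0$. By uniform integrability we can fix $n\ge k/\delta$ such that
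\begin{equation}\label{eq:max}
\frac{2k}{\delta n}\,\E\max_{j\in J}h_j\le\delta\qquad\text{whenever }|J|=n .
\end{equation}
Choose a set $J$ of $n$ indices, all at least $2n$, and let $A=\bigcup_{j\in J}A_j$. The events $A_j$ are disjoint, so $\mu(A)\to0$ as $\min J\to\infty$. By uniform integrability we may take $\min J$ so large that $\E\,\bar h_J\one_A\le\delta$. Let $I$ be a set of $k$ indices larger than all those in $J$. Put $R_j=1/n$ for $j\in J$ and $R_j=\delta/k$ for $j\in I$, and define
\[
P(q)=\sum_{j\in J\cup I}\frac{R_j}{q_j}\,\one\{q\le q_j\}.
\]
Then $w^*(P)=1+\delta$. Since $q_j/q_i\le1/j$ for $i<j$, every $j\in J\cup I$ satisfies
\[
R_j\le q_jP(q_j)\le R_j+\frac2j\le2R_j .
\]
In particular $\pi^*(P)\le2\delta$.

\emph{Step 3: consumer surplus.} In each segment with positive profit the seller charges $P(q_{j^*})$ for some $j^*\in J\cup I$. The cutoff $q_j$ earns between $R_jg_j$ and $2R_jg_j$, so optimality gives
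\begin{equation}\label{eq:opt}
R_jg_j\le2R_{j^*}g_{j^*}\qquad\text{for all }j\in J\cup I .
\end{equation}
Consumer surplus in the segment is $\sum_{j>j^*}R_jg_j$. The terms with $j\in I$ have expectation at most $\delta$ in total. Let $X$ be the sum of the terms with $j\in J$. It is zero unless $j^*\in J$, so suppose $j^*\in J$.

On $A_j$ with $j\in J$, we have $g_i=h_i$ for all $i\ne j$. If the term $j$ occurs in $X$, then $j\ne j^*$, and~\eqref{eq:opt} gives $g_j\le2h_{j^*}$. Hence $X\le3\bar h_J$ on $A$.

Outside $A$ we have $g_j=h_j$ for all $j\in J$, so $X\le\bar h_J$. Also, \eqref{eq:opt} applied to the indices in $I$ gives $\bar h_I\le\frac{2k}{\delta n}\max_{j\in J}h_j$. In every case, therefore,
\[
X\le3\,\bar h_J\one_A+|\bar h_J-\bar h_I|+\frac{2k}{\delta n}\max_{j\in J}h_j .
\]
By~\eqref{eq:close} and~\eqref{eq:max}, $\E X\le8\delta$, and so $u(P)\le9\delta$. Take $\delta\le\varepsilon/9$ and multiply $P$ by a positive constant that brings its values into $[0,\bar v]$.
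\end{proof}

\section{Concluding Remarks}

Information plays a different role in a guarantee than in an upper bound. With a continuum of values, \citet{Tekdir} shows that the best outcomes over all markets need no segmentation. A guarantee does need it. For any $0<\bar\pi<w$, withholding all data leaves consumers with nothing in some market of $\mathcal M(w,\bar\pi)$, while a suitable noisy report of their ranks secures them the solution of~\eqref{eq:ustar} in all of these markets.

Three limits of the results should be kept in mind. The upper bounds concern rules that observe ranks; a designer who also observes values in money has more options. Theorem~\ref{thm:main} assumes no known ceiling on values relative to $w$, and knowing one may permit better guarantees. Finally, the worst cases obey Marshall's second law but need not have decreasing marginal revenue, so for that class alone I have proved the guarantees and not their optimality.

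\end{document}
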